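# The Simulation Complexity of Active Requirement Mining for Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many simulations are needed to mine bounded-time signal temporal logic requirements from a system whose traces have a Matérn Gaussian process prior, in any dimension and with any smoothness and mean. The bounds hold up to polylogarithmic factors and factors polynomial in the length and conditioning of a trace. We first consider an arbitrary class of *open-ended* formulas, such as those that bound each output from one side or confine it to a band. With high probability, three numbers agree for the system at hand: the number of noise-free simulations needed to find the worst-case robustness of every formula, the information content of that answer, and the covering number of the exact worst-case initial conditions. A plain confidence-bound loop attains the optimum, with or without noise. We then consider mining without a template. The best valid formula in any finite list can be found exactly, with essentially as few simulations as someone who already knew the system would need to exhibit the counterexamples. This holds for arbitrary formulas, up to an additive term for narrow forbidden intervals, which we show to be necessary.

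## 1 Introduction

In this paper, we study the cost of mining signal temporal logic (STL) requirements from a simulator of a cyber-physical system. The standard method alternates between fitting the parameters of a template and searching for a counterexample [2]. One may also ask for the whole set of valid parameters [3]. Simulations dominate the cost, so Chen, Sabato and Kong [1] gave the search to a Gaussian process (GP) active learner and proposed GP-ACB, a greedier variant of GP-UCB [4]. Their work raises two questions. How far can *any* active learner reduce the number of simulations? And, as their conclusion asks, can active learning solve the *structural inference* problem, in which no template is given?

The guarantees in [1], and those of Ghosh et al. [5] for Boolean combinations of predicates, depend on the information gain of the whole domain. For a Matérn prior of smoothness $\nu$ in dimension $d$, this route gives about $\epsilon^{-2-d/\nu}$ noisy simulations at accuracy $\epsilon$ [6]. That is enough to learn the entire system. The bounds of Nika et al. [7] for Pareto fronts also have the dimension in the exponent.

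Much better bounds are known for minimizing *one Gaussian function*. They cover smooth paths without noise [8], Brownian motion [9], and smooth paths with noise [10, 11], and they exploit the scarcity of near-optimal points (see also [12, 13]). These results do not cover requirement mining. The robustness of a nested formula is neither Gaussian nor smooth, a template has infinitely many instances, and the miner chooses its formulas after seeing data.

**Contributions.** The *main* contribution is a characterization of the simulation complexity of every class of open-ended formulas (Theorem 1). Let $I(S)$ be the information content, under the prior, of the $\epsilon$-accurate answer for the system $S$. Let $M(S)$ be the number of cells of side $\epsilon^{1/\nu}$ that contain an exact worst case of some formula. With noise level $\sigma$, the complexity is
$$(1+\sigma^2/\epsilon^2)\,I(S)\;\approx\;(1+\sigma^2/\epsilon^2)\,M(S).$$
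Both the upper and the lower bound concern the realized system, and their constants do not depend on the class.

*Second*, we show that noise-free simulations implement an exact model checker, at polylogarithmic amortized cost per adaptively chosen formula (Theorem 2). *Third*, we use this checker to solve structural inference at a cost comparable to the size of the smallest sufficient set of counterexamples (Theorem 3). To our knowledge, no instance-optimal guarantee was previously known for either mining problem.

As in [5], and unlike [1], we put the prior on the system outputs rather than on a robustness value. Our sampling rule is essentially that of [5], and localized information gain is used in [10, 11]. The new tool is Lemma 5: a system that avoids a thick set comes close to it in only a few cells. It is in the spirit of the isolation arguments of smoothed analysis [14]. Applied to the prior it gives our upper bounds, and applied to a competitor's posterior it gives the matching lower bound.

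**Organization.** Section 2 recalls STL and Gaussian processes. Section 3 states the mining problems and reduces them to set avoidance. Section 4 gives the algorithms and their bounds. Section 5 contains two analytical case studies, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Signal Temporal Logic

A *trace* consists of finitely many output channels sampled at finitely many times. We write it as a vector $y\in\mathbb R^n$ with the supremum norm $\|\cdot\|$. A *predicate* compares one channel with a constant by $<$ or $\ge$. Formulas are built from predicates with $\wedge$, $\vee$ and the bounded operators $F$ (eventually) and $G$ (always). Negations are pushed into the predicates, and time windows are nonempty and lie within the horizon.

The *robustness degree* $r(y,\varphi)$ is $c-y_i$ for $y_i<c$ and $y_i-c$ for $y_i\ge c$. The operators $\wedge,G$ take minima, and $\vee,F$ take maxima [15]. Expanding $\varphi$ into a conjunction of clauses gives
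$$r(y,\varphi)=\min_B g_B(y),\qquad g_B(y)=\max_{i\le n}\max\{a_i-y_i,\;y_i-b_i\}. \tag{1}$$
Here $a_i\in[-\infty,\infty)$ and $b_i\in(-\infty,\infty]$ are not all infinite. The clause fails exactly on the possibly empty box $B=\prod_i[a_i,b_i)$. All these functions are 1-Lipschitz.

We call $\varphi$ **open-ended** if its robustness has some representation (1) in which, for every clause and every $i$, at most one of $a_i,b_i$ is finite. This holds, whatever the nesting, if each channel occurs only in upper bounds, only in lower bounds, or only through one band condition $c\le y<c'$. For a band, take the minimum over all choices of one side at each time. Conjunctions of open-ended formulas are open-ended. A requirement to stay *out* of a bounded interval is not.

### 2.2 Gaussian Processes

Let $f$ be a centered continuous GP on $\mathbb R^d$ with unit variance and Matérn kernel $k$ of smoothness $\nu>0$. Its spectral density is comparable to $(1+|\omega|^2)^{-\nu-d/2}$. Hence its reproducing kernel norm $\|\cdot\|_k$ is equivalent to the Sobolev norm of order $\nu+d/2$. Also $E(f(x)-f(x'))^2\le C|x-x'|^{2\alpha}$ with $\alpha=\min(\nu,1)/2$. In estimates, $c,C,C_0,\dots$ are positive constants that depend only on $d$ and $k$.

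We use the following consequence of the Dudley and Borell–TIS inequalities [16]. Let $g$ be a centered continuous GP on a cube of side $h$, with $Eg(x)^2\le v^2$ and $E(g(x)-g(x'))^2\le v^2(|x-x'|/h)^{2\alpha}$. Then
$$\Pr\Big\{\sup|g|>Cv\sqrt{\log(2/\eta)}\Big\}\le\eta\qquad(0<\eta<1). \tag{2}$$

An *$h$-cell* is a cube $Q=h(z+[0,1)^d)$ with $z\in\mathbb Z^d$, and its *color* is $z\bmod 2$. Let $\mathcal N(A,h)$ be the number of $h$-cells that meet $A$. Then
$$\mathcal N(A,h')\le(2+h/h')^d\,\mathcal N(A,h). \tag{3}$$
Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$. Put $\psi_Q(x)=\psi(x/h-z)$. Bumps of the same color have disjoint supports.

**Lemma 1.** *Let $0<h\le1$.*

*(a) For $h$-cells of one color, $\|\sum_Qa_Q\psi_Q\|_k^2\le C_0h^{-2\nu}\sum_Qa_Q^2$, where $C_0\ge1$.*

*(b) On each $h$-cell there is a random polynomial $p$ of degree at most $\lfloor\nu\rfloor$, jointly Gaussian with $f$, such that $f-p$ satisfies the hypotheses of (2) with $v=Ch^\nu$.*

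*Proof.* (a) By disjointness, the squared Sobolev norm of integer order $j$ is at most a constant times $h^{d-2j}\sum a_Q^2$. Interpolate between $j=0$ and an integer $j>\nu+d/2$.

(b) Split the spectral representation of $f$ at $|\omega|=1/h$. Let $p$ be the Taylor polynomial of the low-frequency part at a corner of the cell. The high-frequency part has variance at most $Ch^{2\nu}$ and increment variance at most $C|x-x'|^{2\alpha}h^{2\nu-2\alpha}$.

On the cell, the Taylor remainder of $e^{i\omega\cdot x}$ is at most $C(|\omega|h)^{\lfloor\nu\rfloor+1}$, and so is $h$ times its gradient. It remains to note that
$$\int_{|\omega|\le1/h}(|\omega|h)^{2\lfloor\nu\rfloor+2}|\omega|^{-2\nu-d}\,d\omega\le Ch^{2\nu}.\qquad\square$$

## 3 Requirement Mining Problem Formulation

We first describe the model and the two problems. We then recast mining as a question about a Gaussian field that avoids a set.

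### 3.1 Cyber-Physical Systems

The initial conditions form a nonempty compact set $X\subset[0,1]^d$, finite or infinite. The system is the map
$$S=\mu+Z:X\to\mathbb R^n.$$
The nominal model $\mu$ is an arbitrary known continuous function. The process $Z$ is a centered continuous GP on $\mathbb R^d$ with known covariance $k(x,x')\Sigma$. The matrix $\Sigma$ describes correlation across times and channels, with $\Sigma_{ii}\le1$ and $\Sigma\succeq\lambda\,\mathrm{Id}$ for some $\lambda>0$.

A simulation at $x$ returns $S(x)$ plus independent $N(0,\sigma^2\Sigma)$ noise, where $0\le\sigma\le1$. A *miner* chooses simulations adaptively, possibly at random, and stops after finitely many. Given its data after $t$ simulations, $S$ is Gaussian with mean $m_t$ and covariance $k_t(x,x')\Sigma$, where $k_t$ is the usual scalar posterior kernel. Write $\sigma_t^2(x)=k_t(x,x)$.

For $\epsilon,\delta\in(0,1/2]$, put
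$$\ell=\frac n\lambda\log\frac4{\epsilon\delta},\qquad\text{and write }A\lesssim B\text{ for }A\le C\ell^CB.$$
The constant does not depend on $X$, $\mu$, $\sigma$ or the formulas.

### 3.2 Problem Statement

A formula is *valid* if $S(x)$ satisfies it for every $x\in X$. Its worst-case robustness is $\rho_S(\varphi)=\min_{x\in X}r(S(x),\varphi)$.

**Problem 1 (Profile mining).** Given a nonempty countable class $\Phi$ of open-ended formulas, find $\hat\rho:\Phi\to\mathbb R$ such that
$$\|\hat\rho-\rho_S\|_\Phi:=\sup_{\varphi\in\Phi}|\hat\rho(\varphi)-\rho_S(\varphi)|\le\epsilon.$$

If $\Phi$ consists of the rational instances of a template, a solution describes its whole validity domain, and all its tight instances, up to robustness $\epsilon$. The class may also contain infinitely many different structures.

Define the near-worst-case sets
$$\Gamma_w=\{x\in X:\ r(S(x),\varphi)\le\rho_S(\varphi)+w\text{ for some }\varphi\in\Phi\}.$$
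With $S'$ an independent copy of $S$, our two measures of difficulty are
$$M(S)=\mathcal N(\Gamma_0,\epsilon^{1/\nu}),\qquad I(S)=1+\log\frac1{\Pr\{\|\rho_{S'}-\rho_S\|_\Phi\le\epsilon\mid S\}}.$$
The first counts only cells that contain an *exact* worst case. The second refers only to the answer, and ignores where the worst cases lie.

**Problem 2 (Structural inference).** Let $\sigma=0$, and let $\varphi_1,\dots,\varphi_H$ be arbitrary formulas in order of preference. Find the index $i^*$ of the first valid one, with $i^*=H+1$ if there is none. For every $i<i^*$, exhibit a simulated trace that violates $\varphi_i$.

Let $W(S)$ be the least number of traces of $S$ that together violate all of $\varphi_1,\dots,\varphi_{i^*-1}$. Even a miner that knows $S$ needs $W(S)$ simulations to solve Problem 2.

### 3.3 Requirement Mining as Set Avoidance

Call $U\subset\mathbb R^n$ **$R$-thick** if it is a union of open axis-parallel boxes whose sides all have length at least $R$. Put $U^{+s}=U+(-s,s)^n$. For $a:\Phi\to\mathbb R$, let
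$$U_a=\bigcup_{\varphi\in\Phi}\{y:\ r(y,\varphi)<a(\varphi)-\epsilon\}.$$

**Lemma 2.** *The set $U_a$ is $R$-thick for every $R$. If $\|a-\rho_S\|_\Phi\le\epsilon$ and $w\ge\epsilon$, then $S(X)\cap U_a=\emptyset$ and $S(\Gamma_w)\subset U_a^{+4w}$.*

*Proof.* The strict sublevel sets of the clauses of an open-ended formula are boxes with infinite sides. This gives thickness. Avoidance follows from $\rho_S\ge a-\epsilon$.

If $x\in\Gamma_w$, some clause of some $\varphi$ has $g_B(S(x))\le a(\varphi)-\epsilon+3w$. Move each coordinate of that clause by $3.5w$ in its violating direction. This lowers $g_B$ by $3.5w$, so the new point lies in $U_a$. $\square$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. The next lemma is an elementary relative of known estimates for parallel sets [17].

**Lemma 3.** *Let $U$ be $R$-thick, where $0<R\le1$.*

*(a) For all $s>0$, we have $\gamma(U^{+s}\setminus U)\le4ns/R$.*

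*(b) If $R=1/\Lambda$ and $ne^{-\Lambda^2/2}\le1$, then $\gamma(U^{+R/n})\le e^9\big(\gamma(U)+2ne^{-\Lambda^2/2}\big)$.*

*Proof.* Enlarge one coordinate at a time, setting $U_0=U$ and $U_i=U_{i-1}+(-s,s)e_i$. Each $U_i$ is $R$-thick. On a line parallel to $e_i$, every component of $U_{i-1}$ therefore has length at least $R$. Passing to $U_i$ attaches an interval of length $s$ at each finite endpoint.

(a) The left endpoints are $R$-separated, and so are the right endpoints. By unimodality, the sum of the normal density over an $R$-separated set is at most $2(2\pi)^{-1/2}+1/R\le2/R$. Each of the $n$ steps thus adds measure at most $4s/R$.

(b) Take $s=R/n$. For $|t|>\Lambda$, replace the normal density by $(2\pi)^{-1/2}e^{-\Lambda|t|+\Lambda^2/2}$. The new density dominates the old one, has a $\Lambda$-Lipschitz logarithm, and has mass at most $1+e^{-\Lambda^2/2}$. Its product measure $\tilde\gamma$ therefore satisfies
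$$\gamma(V)\le\tilde\gamma(V)\le\gamma(V)+2ne^{-\Lambda^2/2}$$
for all Borel sets $V$.

Compare each attached interval with the adjacent interval of length $R/2$ inside its component. These inner intervals are disjoint, and the ratio of the masses is at most
$$\frac{2s}R\,e^{\Lambda(s+R/2)}\le\frac{2e^{3/2}}n\le\frac9n.$$
Hence $\tilde\gamma(U_i)\le(1+9/n)\tilde\gamma(U_{i-1})$. Multiplying over $i$ proves (b). $\square$

**Lemma 4.** *Condition on the data of any miner. Let $h\le1$ and $A\ge0$. Take finitely many $h$-cells of one color, such that the support of each $\psi_Q$ contains at most $\sigma^2A$ simulated points, counted with multiplicity. Then $S$ has the law of*
$$S^0+\tau\sum_Q\psi_Q\xi_Q,\qquad\tau^2=\frac\lambda{C_0h^{-2\nu}+A},$$
*where the $\xi_Q$ are independent with law $\gamma$, and $S^0$ is a continuous GP independent of them.*

*Proof.* Let $\mathcal L$ be a finite linear combination of point evaluations. Its variance under $k_t$ is
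$$v(\mathcal L)=\min_\theta\Big\{\operatorname{Var}\Big(\mathcal Lf-\sum_i\theta_if(x_i)\Big)+\sigma^2|\theta|^2\Big\}.$$
Let $g=\sum a_Q\psi_Q$ with $\sum a_Q^2=1$. Then $\|g\|_k^2\le C_0h^{-2\nu}$ and $\sum_ig(x_i)^2\le\sigma^2A$. Add and subtract $\sum\theta_ig(x_i)$ in $\mathcal Lg$ and apply Cauchy–Schwarz. This gives $(\mathcal Lg)^2\le(C_0h^{-2\nu}+A)\,v(\mathcal L)$.

Maximizing over $(a_Q)$ shows that $k_t-(C_0h^{-2\nu}+A)^{-1}\sum_Q\psi_Q\otimes\psi_Q$ is positive semidefinite. Since $\Sigma\succeq\lambda\,\mathrm{Id}$, so is $k_t\Sigma-\tau^2\sum_Q(\psi_Q\otimes\psi_Q)\,\mathrm{Id}$. Let $S^0$ have this covariance and mean $m_t$. Its increment variances are dominated by those of $Z$, so it has a continuous version. $\square$

Set $J=2^d\epsilon^{-d/\nu}$ and $\Lambda=\sqrt{2\log(2nJ)}$. For $w\ge\epsilon$, put
$$h_w=\Big(n\Lambda w\sqrt{(C_0+1)/\lambda}\Big)^{1/\nu},\qquad\text{so that}\qquad w^{1/\nu}\le h_w\lesssim w^{1/\nu}.$$
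Call an $h$-cell $Q$ *fresh* if the support of $\psi_Q$ contains at most $\sigma^2h^{-2\nu}$ simulated points. When there are no data, every cell is fresh.

**Lemma 5 (Few near misses).** *Condition on the data of any miner, possibly empty. Fix $w\ge\epsilon$ and an $nw$-thick set $U$, which may depend on the data. Let $K$ be the number of fresh $h_w$-cells that contain some $x\in X$ with $S(x)\in U^{+w}$. Then*
$$E\Big[e^{K/C_1}\,\mathbf 1\{S(X)\cap U=\emptyset\}\Big]\le e,\qquad C_1=\frac{2^d}{\log(1+e^{-9})}.$$

*Proof.* If $h_w>1$, then $K\le1$ and the bound is immediate. Otherwise at most $J$ cells meet $X$. Apply Lemma 4 to the fresh ones of one color, with $A=h_w^{-2\nu}$. This gives $\tau=n\Lambda w$. Condition on $S^0$ and put
$$V_Q=\bigcup_{x\in Q\cap X}\tau^{-1}\big(U-S^0(x)\big).$$
This set is $(1/\Lambda)$-thick. On $Q$ we have $S=S^0+\tau\xi_Q$. So $S(Q\cap X)$ meets $U$ exactly when $\xi_Q\in V_Q$, and it meets $U^{+w}$ exactly when $\xi_Q\in V_Q^{+1/(n\Lambda)}$.

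Let $K'$ be the contribution of this color to $K$. By independence and Lemma 3(b),
$$E\Big[(1+e^{-9})^{K'}\mathbf 1\{S(X)\cap U=\emptyset\}\,\Big|\,S^0\Big]\le\prod_Q\Big(1-\gamma(V_Q)+e^{-9}\gamma\big(V_Q^{+1/(n\Lambda)}\big)\Big)\le\Big(1+\frac1J\Big)^J\le e.$$
By convexity, $e^{K/C_1}$ is at most the average of $(1+e^{-9})^{K'}$ over the $2^d$ colors. $\square$

**Remark 1.** Nothing is assumed about $U$ except thickness. It may encode infinitely many formulas of unbounded depth. Because the tail is exponential, choosing $U$ after seeing $S$ will cost only the number of bits needed to describe the choice.

## 4 Active Learning Algorithm

### 4.1 Confidence-Bound Mining

Let $\beta_t=C_2\log(4nt/(\epsilon\delta))$ with $C_2$ sufficiently large, and put $c_t(x)=\beta_t^{1/2}\sigma_{t-1}(x)+\epsilon/4$. After $t-1$ simulations, a **probe** of a 1-Lipschitz function $g:\mathbb R^n\to\mathbb R$ computes
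$$x_t\in\operatorname*{argmin}_{x\in X}\big\{g(m_{t-1}(x))-c_t(x)\big\}.$$
It also records the minimum value $L_t$ and the *width* $w_t=2c_t(x_t)$. Ties are broken by a fixed measurable rule. A probe uses no simulation.

> **Algorithm 1 (Profile mining).**
>
> 1. While some $\varphi\in\Phi$ has a probe of $r(\cdot,\varphi)$ with $w_t>\epsilon$, choose any such $\varphi$, simulate at its $x_t$, and update the posterior.
> 2. For each $\varphi\in\Phi$, return the value $L_t$ of its probe as $\hat\rho(\varphi)$.

**Lemma 6.** *With probability at least $1-\delta/4$, all probes at all times satisfy*
$$L_t\le\min_{x\in X}g(S(x))\le g(S(x_t))\le L_t+w_t. \tag{4}$$

*Proof.* It suffices to show that $\|S(x)-m_{t-1}(x)\|\le c_t(x)$ for all $x$ and $t$. Given the first $t-1$ simulations, each coordinate of this residual is a centered GP. Its variance is at most $\sigma_{t-1}^2$, and its increment variances are at most those of $f$.

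Take cells of side $h=(\epsilon\delta/(4nt))^{C}$. For each cell that meets $X$, choose a point that minimizes $\sigma_{t-1}$ over the part of $X$ in its closure. Apply (2) to the increments from that point, with $v$ of order $h^\alpha$. For large $C$, all these increments, in all cells and coordinates, are at most $\epsilon/4$ except with probability $\delta/(16t^2)$.

For large $C_2$, the residual is at most $\beta_t^{1/2}\sigma_{t-1}$ at all the chosen points, except with the same probability. Sum over $t$. $\square$

**Lemma 7.** *Suppose $T$ simulations are made at probe points, and at least half of them have $w_t>\epsilon$. Let $\mathcal T$ be any set of at least $T/2$ such times. For $j\ge1$ put*
$$A_j=\{x_t:\ t\in\mathcal T,\ 2^{j-1}\epsilon<w_t\le2^j\epsilon\}.$$
*Then*
$$T\lesssim(1+\sigma^2/\epsilon^2)\max_{1\le j\le C\ell}\mathcal N\big(A_j,(2^j\epsilon)^{1/\nu}\big).$$

*Proof.* We first claim that, for $0<u\le1$, a cell of side $cu^{1/\nu}$ receives at most
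$$C(1+\sigma^2/u^2)\log(2/u) \tag{5}$$
simulations with $\sigma_{t-1}(x_t)\ge u$.

Suppose it receives $N$, and let $\mathbf K$ be their prior kernel matrix. Put $v=\sigma^2+u^2$. Discarding all other data and raising the noise variance to $v$ can only increase posterior variances. The chain rule for determinants therefore gives
$$\frac{Nu^2}{2v}\le N\log(1+u^2/v)\le\log\det(\mathrm{Id}+\mathbf K/v).$$
Choose $c$ so that the remainder in Lemma 1(b) has variance at most $u^2/8$. Then $\mathbf K\preceq2\mathbf K_1+2\mathbf K_2$. Here the polynomial part $\mathbf K_1$ has rank at most $C$ and trace at most $4N$, while $\mathbf K_2$ has trace at most $Nu^2/8$. Hence
$$\log\det(\mathrm{Id}+\mathbf K/v)\le C\log(1+8N/v)+\frac{Nu^2}{4v}.$$
So $z=Nu^2/v$ satisfies $z\le C\log(1+8z/u^2)$. This forces $z\le C\log(2/u)$, which proves (5).

For $t\in\mathcal T$ we have $\sigma_{t-1}(x_t)>w_t/(4\beta_T^{1/2})$. Take $u=\epsilon/(4\beta_T^{1/2})$ and sum (5) over all cells. This gives $T\le C(\beta_T/\epsilon)^C$, and consequently $\log T\le C\ell$ and $\beta_T\le C\ell$. Since $w_t\le2\beta_T^{1/2}+1$, the set $A_j$ is empty for $j>C\ell$.

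For each nonempty $A_j$, apply (5) with $u=2^j\epsilon/(8\beta_T^{1/2})\le1$ to the cells that meet $A_j$. Use (3) and sum over $j$. $\square$

### 4.2 Simulation Complexity of Profile Mining

**Lemma 8.** *Let $w\ge\epsilon$ and $0<\eta<1$. With probability at least $1-\eta$,*
$$\mathcal N(\Gamma_w,h_{4w})\le C_1\big(I(S)+\log(1/\eta)\big).$$

*Proof.* Write $K(S)$ for the left side. Condition on the independent copy $S'$, and apply Lemma 5 with no data, width $4w$ and $U=U_{\rho_{S'}}$. By Lemma 2,
$$E\Big[e^{K(S)/C_1}\,\mathbf 1\{\|\rho_{S'}-\rho_S\|_\Phi\le\epsilon\}\Big]\le e.$$
Now integrate over $S'$ first. The indicator has conditional mean $e^{1-I(S)}$, so $E\,e^{K(S)/C_1-I(S)}\le1$. Apply Markov's inequality. $\square$

A *code* is a fixed countable set of functions $a:\Phi\to\mathbb R$, with lengths satisfying $\sum_ae^{-\operatorname{len}(a)}\le1$.

**Lemma 9.** *(a) For any code, with probability at least $1-\delta/4$, every codeword $a$ with $\|a-\rho_S\|_\Phi\le\epsilon/2$ satisfies $I(S)\le1+\operatorname{len}(a)+\log(4/\delta)$.*

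*(b) With probability at least $1-\delta/2$, we have $I(S)\lesssim M(S)$.*

*Proof.* (a) Call $a$ rare if $\Pr\{\|a-\rho_S\|_\Phi\le\epsilon/2\}<(\delta/4)e^{-\operatorname{len}(a)}$. The probability that $\rho_S$ is within $\epsilon/2$ of some rare codeword is at most $\delta/4$. If it is within $\epsilon/2$ of a codeword that is not rare, the triangle inequality gives the claim.

(b) Let $h=c(\epsilon/\ell)^{1/\nu}$ with $c$ small. By Lemma 1(b), (2) and a union bound, the following holds with probability at least $1-\delta/4$. We have $\|Z\|\le C\ell$ on $[0,2]^d$, and on every $h$-cell that meets $X$, the process $Z$ is uniformly within $\epsilon/4$ of an $\mathbb R^n$-valued polynomial of degree at most $\lfloor\nu\rfloor$.

On each cell, fix an $\epsilon/4$-net of such polynomials bounded by $C\ell+1$. It can be taken to have at most $(C\ell/\epsilon)^{Cn}$ elements. There are thus at most $e^{C\ell^2}$ pairs $(Q,p)$ of a cell and a net element. To each nonempty finite list of pairs, associate the codeword
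$$a(\varphi)=\inf\{r(\mu(x)+p(x),\varphi):\ (Q,p)\text{ in the list},\ x\in Q\cap X\}.$$
Give it length $C\ell^2+1$ times the number of pairs. These lengths define a code.

Now list the cells that meet $\Gamma_0$, each with a net element within $\epsilon/2$ of $Z$. Every formula attains its minimum in a listed cell, so $\|a-\rho_S\|_\Phi\le\epsilon/2$. Part (a) and (3) finish the proof. $\square$

**Theorem 1.** *Let $\Phi$ be any nonempty countable class of open-ended formulas.*

*(i) With probability at least $1-\delta$, Algorithm 1 returns $\hat\rho$ with $\hat\rho\le\rho_S\le\hat\rho+\epsilon$, and its number $N$ of simulations satisfies*
$$N\lesssim(1+\sigma^2/\epsilon^2)\,I(S),\qquad M(S)\lesssim I(S)\lesssim M(S).$$

*(ii) Take any miner, let $N'$ be its number of simulations, and let $0<\eta<1$. With probability at least $1-\delta-\eta$, either it fails to solve Problem 1, or*
$$(1+\sigma^2/\epsilon^2)\,M(S)\lesssim\eta^{-2}(N'+1).$$
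*If $\sigma=0$, this holds with probability at least $1-\delta$ and without the factor $\eta^{-2}$.*

*Proof.* (i) Apply Lemma 8 with $w=2^j\epsilon$ and $\eta=2^{-j}\delta/4$ for all $j\ge1$. Intersect these events with those of Lemmas 6 and 9(b). The total failure probability is at most $\delta$. By (3),
$$\mathcal N\big(\Gamma_{2^j\epsilon},(2^j\epsilon)^{1/\nu}\big)\lesssim I(S)\qquad(1\le j\le C\ell). \tag{6}$$
By (4), every simulated point $x_t$ lies in $\Gamma_{w_t}$. Thus $A_j\subset\Gamma_{2^j\epsilon}$ in Lemma 7, which together with (6) bounds the length of every initial segment of the run. So the algorithm stops within the stated bound, and (4) gives its accuracy.

The case $j=1$ of (6) gives $M(S)\lesssim I(S)$. Lemma 9(b) gives the reverse inequality.

(ii) Condition on the miner's final data and its output $a$. Put $h=h_{4\epsilon}$. By Lemma 2, success implies that $S(X)$ avoids $U_a$ and that $S(\Gamma_0)\subset U_a^{+4\epsilon}$. Apply Lemma 5 *to this posterior*. Except with probability $\delta$, success implies that at most $C_1\log(e/\delta)$ fresh $h$-cells meet $\Gamma_0$.

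Every other cell that meets $\Gamma_0$ has at least $\max(1,\sigma^2h^{-2\nu})$ simulated points in the support of its bump. Each point lies in at most $2^d$ supports. Since $h^\nu\lesssim\epsilon$, we obtain
$$(1+\sigma^2/\epsilon^2)\,M(S)\lesssim N'+1+\sigma^2/\epsilon^2. \tag{7}$$
This settles the case $\sigma=0$.

For $\sigma>0$, apply Lemma 4 to the single cell $[0,1)^d$ with $A=N'/\sigma^2$. On $X$ it gives $S=S^0+\tau\xi$ with $\tau^2=\lambda/(C_0+N'/\sigma^2)$. The set $V=\bigcup_{x\in X}\tau^{-1}(U_a-S^0(x))$ is 1-thick, and success forces $\xi\in V^{+4\epsilon/\tau}\setminus V$. By Lemma 3(a), this has conditional probability at most $16n\epsilon/\tau$.

Hence, except with probability $\eta$, success implies $16n\epsilon/\tau>\eta$. That inequality rearranges to $\sigma^2/\epsilon^2\lesssim\eta^{-2}(N'+1)$. Substitute it into (7). $\square$

**Remark 2.** Suppose a competitor succeeds with probability at least $1-\delta$. Then, on the same system, $N\lesssim\eta^{-2}(N'+1)$ with probability at least $1-3\delta-\eta$. The competitor may be designed for the particular class and prior, and may have unlimited computing power. In particular, no other way of choosing simulations, the rule of GP-ACB included, can improve on Algorithm 1 by more than this factor.

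### 4.3 Simulation Complexity of Structural Inference

We now take $\sigma=0$ and allow **all** formulas built from a finite set of $P$ predicates. Consider the positive differences $c'-c$, where $y<c$ and $y\ge c'$ are predicates on the same channel. The *clearance* $\kappa$ is the minimum of 1 and all these differences. If each channel is bounded from one side only, then $\kappa=1$, however dense the thresholds are.

Every nonempty clause box has sides of length at least $\kappa$, and there are at most $(P+1)^{2n}$ such boxes. Let $g_\varphi$ be the minimum of $g_B$ over the nonempty clause boxes of $\varphi$. Then $g_\varphi(y)\ge0$ if $y$ satisfies $\varphi$, and $g_\varphi(y)\le0$ otherwise. For $0<w\le\kappa/4$, and $g$ equal to $g_\varphi$ or to one such $g_B$,
$$\{g<-w\}\text{ is }(\kappa/2)\text{-thick},\qquad\{g\le w\}\subset\{g<-w\}^{+4w}. \tag{8}$$
Indeed, $\{g_B<-w\}=\prod_i(a_i+w,b_i-w)$.

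The answers in this subsection are exact, and $\epsilon$ is only an internal parameter. Set
$$\tau_0=\sqrt{\lambda/C_0},\qquad\epsilon=\frac{\delta\kappa\tau_0}{128\,n(P+1)^{2n}}. \tag{9}$$
Thus $\lesssim$ now hides a polynomial in $n$, $1/\lambda$ and $\log(2P/(\kappa\delta))$.

> **Algorithm 2 (Check $\varphi$).** Data are kept from one call to the next.
>
> 1. If $\varphi$ has no nonempty clause box, return "valid".
> 2. Probe $g_\varphi$. If $L_t>0$, return "valid".
> 3. Simulate at $x_t$. If the trace violates $\varphi$, return it. Otherwise go to step 2.

The *pattern* of a trace is the list of truth values of all predicates at all times. There are at most $(P+1)^n$ patterns. A *client* is a deterministic rule that chooses the next formula from the earlier verdicts and the patterns of the earlier counterexamples.

**Lemma 10.** *With probability at least $1-\delta/4$, every formula with a nonempty clause box satisfies $|\min_{x\in X}g_\varphi(S(x))|>\epsilon$.*

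*Proof.* It suffices to treat each nonempty box $B$. By Lemma 4 with no data, $h=1$ and $A=0$, we may write $S=S^0+\tau_0\xi$ on $X$. Put
$$V=\bigcup_{x\in X}\tau_0^{-1}\big(\{g_B<-\epsilon\}-S^0(x)\big).$$
By (8), this set is $(\kappa/2)$-thick, and $|\min_Xg_B(S)|\le\epsilon$ forces $\xi\in V^{+4\epsilon/\tau_0}\setminus V$. By Lemma 3(a), this has probability at most $32n\epsilon/(\kappa\tau_0)$. Sum over the boxes. $\square$

**Theorem 2.** *Fix any client. With probability at least $1-\delta$, all answers of Algorithm 2 are correct, and simultaneously for every $q\ge1$, the first $q$ calls use*
$$\lesssim q+\kappa^{-d/\nu}$$
*simulations in total. The bound does not depend on the sizes of the formulas.*

*Proof.* Fix $q\ge1$ and $w=2^j\epsilon\le\kappa/(8n)$, where $j\ge1$. Each possible sequence of verdicts and patterns determines the first $q$ formulas $\chi_1,\dots,\chi_q$. For each such sequence and each $D\subset\{1,\dots,q\}$, form the set
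$$U=\bigcup_{i\in D}\{g_{\chi_i}<-w\}.$$
There are at most $(4(P+1)^n)^q$ such sets, and their collection does not depend on $S$. By (8), each is $4nw$-thick.

Apply Lemma 5 to each of them, with no data and width $4w$. Use Markov's inequality and a union bound, allowing total failure probability $2^{-q-j}\delta/4$ for the pair $(q,j)$. With probability at least $1-\delta/4$, for all $q$ and $j$, every such $U$ that $S(X)$ avoids satisfies
$$\mathcal N\big(\{x\in X:S(x)\in U^{+4w}\},\,h_{4w}\big)\le C\big(qn\log(P+1)+j+\log(4/\delta)\big)\lesssim q. \tag{10}$$

Work on this event and those of Lemmas 6 and 10. Every verdict "valid" is correct by (4), and counterexamples are observed directly.

Consider a simulation in call $i$ that is not a counterexample. It has $L_t\le0\le g_{\chi_i}(S(x_t))$. By (4),
$$-w_t\le\min_Xg_{\chi_i}(S)\le g_{\chi_i}(S(x_t))\le w_t. \tag{11}$$
Lemma 10 then gives $w_t>\epsilon$.

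Take any initial segment of $T$ simulations within the first $q$ calls. At most $q$ of them are counterexamples. Either $T\le2q$, or Lemma 7 applies with $\mathcal T$ the set of all the others. It remains to bound $\mathcal N(A_j,w^{1/\nu})$ for $w=2^j\epsilon$.

If $w>\kappa/(8n)$, counting all cells gives a bound $\lesssim\kappa^{-d/\nu}$. Otherwise let $D$ be the set of calls that contribute to $A_j$. By (11) and (8), $S(X)$ avoids the corresponding $U$, and $S(A_j)\subset U^{+4w}$. So (10) and (3) give a bound $\lesssim q$. This bounds $T$, and in particular every call terminates. $\square$

We now choose a client that carries out the greedy set cover rule [18] over traces it has not yet seen.

**Theorem 3.** *With probability at least $1-\delta$, Problem 2 can be solved exactly with*
$$\lesssim\big(W(S)+1\big)\log^2(2H)+\kappa^{-d/\nu}$$
*simulations. The miner need not know $W(S)$.*

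*Proof.* For an index $i$ and a guess $\hat W\ge1$, define an *attempt* as follows. Start with $\mathcal R=\{1,\dots,i\}$. While $\mathcal R$ is nonempty, check the formula
$$\bigwedge_{D\subset\mathcal R,\ |D|=\lceil|\mathcal R|/\hat W\rceil}\ \ \bigvee_{j\in D}\varphi_j.$$
A trace violates it exactly when it violates at least $|\mathcal R|/\hat W$ of the remaining formulas. If the verdict is "valid", the attempt fails. Otherwise remove from $\mathcal R$ all formulas that the counterexample violates, which its pattern determines. The attempt succeeds when $\mathcal R$ becomes empty.

Each removal multiplies $|\mathcal R|$ by at most $1-1/\hat W$, so an attempt makes at most $1+\hat W\log H$ calls. Success provides counterexamples to $\varphi_1,\dots,\varphi_i$, and hence implies $i<i^*$. Conversely, suppose $i<i^*$ and $\hat W\ge W(S)$. At every step, some member of an optimal set of counterexamples violates a $1/\hat W$ fraction of $\mathcal R$. So on the event of Theorem 2, the attempt succeeds.

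For $\hat W=1,2,4,\dots$, use bisection to find an $i$ such that the attempt succeeds at $i-1$ and fails at $i$. By convention, index $0$ succeeds and index $H+1$ fails. If $i=H+1$, or a further call declares $\varphi_i$ valid, return $i$. Otherwise double $\hat W$.

Any returned index equals $i^*$, and one is returned as soon as $\hat W\ge W(S)$. The total number of calls is $O((W(S)+1)\log^2(2H))$. Apply Theorem 2. $\square$

**Remark 3.** The list may contain every formula of size at most $s$, in any order. Then $\log H=O(s\log(2nP))$. So when $\kappa=1$, the overhead relative to a miner that knows the system is polynomial in $s$, although there are exponentially many candidates.

## 5 Case Studies

The first study is an artificial example which shows that the restrictions in our theorems are needed. The second applies the theorems to the automotive templates of [1, 2].

### 5.1 A Requirement with Narrow Forbidden Intervals

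Take one channel sampled $n$ times, where $d$ divides $n$. Let $\mu=0$, $\Sigma=\mathrm{Id}$, $\sigma=0$ and $2h=2^{-n/d}$. Let $X$ consist of the $2^n$ points of $2h\mathbb Z^d$ in $[0,1)^d$. These lie in distinct $h$-cells of one color. By Lemma 4, $S(x)=S^0(x)+\tau\xi_x$ with independent $\xi_x$ and $\tau=h^\nu/\sqrt{C_0}$.

Put $\kappa=\tau/n$ and $O=\bigcup_{j\in\mathbb Z}[(2j-1)\kappa,2j\kappa)$. Consider
$$\varphi=F_{[0,n)}\bigwedge_{|j|\le n/\kappa}\big(y<(2j-1)\kappa\ \vee\ y\ge2j\kappa\big).$$
Its predicates have clearance $\kappa$.

**Lemma 11.** *Any miner that uses at most $2^{n-1}$ simulations misjudges the validity of $\varphi$ with probability at least $1/16-o(1)$, as $n\to\infty$.*

*Proof.* With probability $1-o(1)$, all coordinates of all traces lie in $[-n,n]$. In that case $S(x)$ violates $\varphi$ exactly when $S(x)\in O^n$.

Reveal $S^0$ to the miner, so that the traces become independent. A shift by $\kappa$ exchanges $O$ with its complement. It changes a normal law of variance $\tau^2$ by at most $0.4/n$ in total variation. Each coordinate therefore lies in $O$ with probability between $\frac12(1-0.4/n)$ and $\frac12(1+0.4/n)$. Each trace lies in $O^n$ with probability between $0.6\cdot2^{-n}$ and $1.5\cdot2^{-n}$.

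We may assume that exactly half of the points are simulated. With probability at least $1/4$, none of their traces lies in $O^n$. Given such data, the other half contains no trace in $O^n$ with probability at least $1/4$. It contains one with probability at least $1-e^{-0.3}>1/4$. Either verdict is then wrong with probability at least $1/4$. $\square$

Fix $\delta=1/100$ and take $\epsilon$ from (9). Then $\ell$ is polynomial in $n$, and $\kappa^{-d/\nu}=Cn^{d/\nu}2^n$. The additive term in Theorems 2 and 3 is therefore necessary, up to the hidden factors, even for one formula.

Now let $\Phi=\{\varphi\}$. All clause boxes of $\varphi$ are nonempty, so $r(\cdot,\varphi)=g_\varphi$. By Lemma 10, an $\epsilon$-accurate profile decides validity except with probability $\delta/4$. Yet the profile is a single number, so rounding it and applying Lemma 9(a) gives $I(S)\lesssim1$ with probability at least $1-\delta/4-o(1)$. Without open-endedness, *no* miner satisfies the upper bound of Theorem 1.

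### 5.2 Templates for an Automatic Transmission

Assume that the speed and RPM traces follow the model of Section 3.1. The third template of [1] concerns the discrete gear signal and lies outside this model. By (2), with probability at least $1-\delta/4$ we have $\sup_X\|Z\|\le C\ell$. Each worst-case robustness is then within $C\ell$ of its nominal value, and can be coded to accuracy $\epsilon/4$ with length $O(\log(\ell/\epsilon))$. Each bound below holds with probability at least $1-2\delta$.

1. For $G\big((\mathit{speed}<\pi_1)\wedge(\mathit{RPM}<\pi_2)\big)$, the profile is $\min(\pi_1-v_1,\pi_2-v_2)$, where $v_1,v_2$ are the largest reachable speed and RPM. Coding these two numbers gives $I(S)\lesssim1$. Algorithm 1 finds the entire two-parameter profile with $\lesssim1+\sigma^2/\epsilon^2$ simulations. Without noise this is polylogarithmic in $1/\epsilon$, for every $d$ and $\nu$.

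2. Consider $G_{[0,\tau]}(\mathit{speed}<100)\vee F(\mathit{RPM}\ge\pi)$, with $\pi$ in a unit interval. Code the profile at each of the at most $n$ sampling times $\tau$, and on an $\epsilon/4$-net of values of $\pi$. This gives $I(S)\lesssim1/\epsilon$. Since also $M(S)\le2^d\epsilon^{-d/\nu}$, the entire profile costs
$$\lesssim(1+\sigma^2/\epsilon^2)\,\epsilon^{-\min(1,\,d/\nu)}$$
simulations. Theorem 1 gives the finer, system-dependent answer.

3. Finally, consider the original task of [1], finding one valid and tight instance, with $\sigma=0$. Take any template that bounds each channel from one side, with any nesting and any number of thresholds. Loosen the thresholds in steps of at most $\epsilon_0$, from an invalid instance to a valid one, obtaining a list of $H$ formulas. One counterexample to the last invalid instance refutes all earlier ones, so $W(S)=1$. Also $\kappa=1$. Theorem 3 returns a valid instance with $0\le\rho_S\le\epsilon_0$ after $\lesssim\log^2(2H)$ simulations. For a bounded parameter range this is polylogarithmic in $1/\epsilon_0$.

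## 6 Conclusions and Future Work

Under a Matérn prior, the simulation cost of mining a class of open-ended requirements is governed by the information content of the answer, or equivalently by the covering number of the exact worst cases. A simple confidence-bound loop attains this cost on the realized system, up to the factors hidden in $\lesssim$. The same estimate on near misses gives an exact model checker, and with it an active solution to the structural inference problem posed in [1].

The guarantees are probabilities under a known prior, and they count simulations only. The probes can be computationally expensive, and the auxiliary formulas in Theorem 3 can be exponentially long. The power of $\ell$ in our bounds grows with $d/\nu$ and has not been optimized. Efficient probes, sharp logarithmic factors, and systems with unknown mode switches remain open.

## References

[1] G. Chen, Z. Sabato, Z. Kong. Active requirement mining of bounded-time temporal properties of cyber-physical systems. arXiv:1603.00814, 2016.

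[2] X. Jin, A. Donzé, J. V. Deshmukh, S. A. Seshia. Mining requirements from closed-loop control models. HSCC, 2013.

[3] B. Hoxha, A. Dokhanchi, G. Fainekos. Mining parametric temporal logic properties in model based design for cyber-physical systems. arXiv:1512.07956, 2015.

[4] N. Srinivas, A. Krause, S. M. Kakade, M. W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Trans. Inf. Theory, 2012.

[5] S. Ghosh, F. Berkenkamp, G. Ranade, S. Qadeer, A. Kapoor. Verifying controllers against adversarial examples with Bayesian optimization. arXiv:1802.08678, 2018.

[6] S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.

[7] A. Nika, S. Elahi, Ç. Ararat, C. Tekin. Beyond grids: multi-objective Bayesian optimization with adaptive discretization. TMLR, 2025. arXiv:2006.14061.

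[8] N. de Freitas, A. Smola, M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. ICML, 2012.

[9] J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. NeurIPS, 2018.

[10] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.

[11] Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

[12] H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.

[13] Near-optimal clusters in dependent Gaussian vectors. Preprint, arXiv:2612.44832.

[14] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.

[15] A. Donzé, O. Maler. Robust satisfaction of temporal logic over real-valued signals. FORMATS, 2010.

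[16] R. J. Adler, J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[17] V. Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. IEEE Trans. Inf. Theory, 2021.

[18] D. S. Johnson. Approximation algorithms for combinatorial problems. J. Comput. Syst. Sci., 1974.
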